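# Mixing of the Thinning Sampler for Gaussian Process Survival Models and Gaussian Cox Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact inference for a hazard or intensity $\lambda_0\sigma(l)$, with $l$ a Gaussian process, relies on a Gibbs sampler that imputes the rejected points of a thinned Poisson process. The posterior is infinite-dimensional and is not log-concave. We determine the speed of this sampler on $n$ observations from the model, for Matérn and squared exponential kernels. When the baseline $\lambda_0$ is fixed, the spectral gap on the whole function space converges to a positive constant $1-\rho$ that does not depend on the kernel. Without covariates, $\rho$ is the largest acceptance probability. From a smooth cold start the chain has a cutoff at $\log n/(2\log(1/\rho))$ iterations. When the scale of the baseline is also sampled, as is usual in practice, the model without covariates needs polynomially many iterations under a Matérn prior. The results cover right-censored survival data with covariates, and sigmoidal Gaussian Cox processes in any dimension.

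## 1 Introduction

The main unknown in survival analysis is the hazard function. A Gaussian process is a natural prior for it, but the likelihood then contains the integral of a random function. Fernández, Rivera and Teh [1] avoid this integral by writing the hazard as a parametric baseline times the sigmoid of a Gaussian process. A survival time is then the first accepted point of a thinned Poisson process. Given the rejected points, inference reduces to Gaussian process classification. This construction originates in the sigmoidal Gaussian Cox process of [2], and the sampler comes from [3]. See [4] for a discussion of the validity of its variants.

The posterior is consistent [5], and for Cox processes it contracts at nearly optimal rates [6]. Much less is known about computing it. The closest result is that of Rao, Lin and Dunson [7] on imputing the rejections of a rejection sampler. Under boundedness assumptions they prove uniform ergodicity at rate $1-c^n$, which gives a mixing bound exponential in $n$. To our knowledge, no polynomial bound was available for the models of [1, 2].

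General theory does not supply one. The rate of data augmentation is classically related to the fraction of missing information [8, 9, 10]. Large-sample versions of this idea work in fixed dimension, or with a sufficient statistic of fixed dimension, and from good starting values [11, 12]. As [12] points out, such arguments do not control the spectral gap. The bounds for probit and logistic regression in [13, 14] use log-concavity, and they grow with $n$ for a fixed kernel. The dimension-free gaps of [15] are for fixed data. For non-log-concave nonparametric posteriors, polynomial time has been obtained from an initial value near the truth [16], and local samplers can need exponential time from a cold start [17].

In this paper we find the limit of the spectral gap of the thinning sampler and the location of its cutoff, with no discretisation or truncation of the prior. We also show that updating the baseline can destroy this fast mixing.

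The main new step is a bound on the trace of the Markov operator outside a neighbourhood of the truth. It reduces to an integral against the prior, and it excludes traps even where the sigmoid saturates and the likelihood is flat. Traces of data augmentation operators were used to estimate gaps in [18]. We borrow the use of a convex surrogate from [16], the comparison with a population EM algorithm from [19], and the forward–backward martingale decomposition from [20].

## 2 Model

Let $\sigma(u)=(1+e^{-u})^{-1}$ and $\mathcal X=\{1\}\times[0,1]^d$. We identify a continuous $l:[0,1]^D\to\mathbb R^{d+1}$ with the function $l(t,x)=x\cdot l(t)$ on $\mathcal Z=[0,1]^D\times\mathcal X$. We write $\|l\|_\infty$ for its supremum norm on $\mathcal Z$, and put $p_l=\sigma(l)$ and $q_l=1-p_l$.

Under the prior $\Pi$, the components of $l$ are independent centred stationary Gaussian processes with kernels $K_0,\dots,K_d$. The covariance of $l(t,x)$ is therefore $K_0+\sum_j x_jx_j'K_j$, the kernel used in [1].

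In the **survival model**, $D=1$. Each of $n$ independent subjects has a covariate $X_i\sim Q$ and a survival time with hazard $\lambda_0(t)p_l(t,X_i)$. Each also has a censoring time $T_i^c\le1$, independent of the survival time given $X_i$. Let $T_i$ be the smaller of the two times. Let $N$ be the point measure of the uncensored pairs $(T_i,X_i)$, and let
$$\nu_n(dt,dx)=\sum_{i=1}^n\lambda_0(t)\mathbf 1\{t\le T_i\}\,dt\,\delta_{X_i}(dx).$$

In the **Cox process model**, $D\ge1$ and $d=0$. We set $\nu_n(dt)=n\lambda_0(t)dt$ and observe a Poisson process $N$ with intensity $p_l\nu_n$.

In both models the posterior is
$$\pi(dl)\propto e^{-\Phi(l)}\Pi(dl),\qquad \Phi(l)=\int p_l\,d\nu_n-\int\log p_l\,dN .$$

### 2.1 Assumptions

The data are generated under a fixed $l^*$. We write $p_*=p_{l^*}$ and $q_*=q_{l^*}$.

**(A1)** Either all the kernels are Matérn with a common smoothness $\alpha>D$, in which case we put $r=D$, or all are squared exponential, in which case we put $r=\infty$. Their variances and length scales are fixed.

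**(A2)** The baseline $\lambda_0$ is positive and belongs to $C^r$. In the survival model, $\mathbf EXX^\top$ is invertible, and the functions $t\mapsto\mathbf P(T^c\ge t\mid X=x)$ are bounded away from zero and bounded in $C^r[0,1]$, uniformly in $x$.

**(A3)** We have $l^*\in C^r$, and $\Pi(\|l-l^*\|_\infty\le\epsilon)\ge e^{-C/\epsilon}$ for $0<\epsilon\le1$.

Assumption (A3) holds for $\Pi$-almost every $l^*$, and for every $l^*$ in the reproducing kernel Hilbert space $H$ of the prior (Appendix A). For the spectral gap we also use the following.

**(A4)** Either $d=0$, or $Q$ has a density on $\mathcal X$ that is bounded above and away from zero.

Under (A1)–(A3) we have $\mathbf E\nu_n=n\nu$ and $\mathbf EN=np_*\nu$, where $\nu(dt,dx)=m_t(dx)\,dt$ and $m_t(dx)=y(t,x)Q(dx)$. The function $y$ is bounded away from zero and is bounded in $C^r$ in the variable $t$.

## 3 Inference

### 3.1 Data augmentation scheme

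One iteration of the sampler moves from $l$ to $l'$ in two steps.

1. Draw the rejected points $G$ from a Poisson process with intensity $q_l\nu_n$.
2. Draw $l'$ from
$$\pi_G(dl')=Z_G^{-1}e^{-\Phi_G(l')}\Pi(dl'),\qquad \Phi_G(l')=-\int\log p_{l'}\,dN-\int\log q_{l'}\,dG .$$

This is Algorithm 1 of [1] with fixed hyperparameters and an exact update of the Gaussian process. It only ever evaluates $l$ at finitely many points. Its transition kernel $P$ is a positive self-adjoint operator on $L^2(\pi)$. We denote by $\rho_n$ its norm on the functions of mean zero.

Define the complete and the missing information at $t$ by
$$A(t)=\int p_*q_*\,xx^\top m_t(dx),\qquad B(t)=\int p_*^2q_*\,xx^\top m_t(dx).$$
Let $J(t)=A(t)^{-1}B(t)$, and let $\rho$ be the maximum over $t$ of its largest eigenvalue. Then $0<\rho\le\max p_*<1$. When $d=0$ we have $\rho=\max p_*$.

### 3.2 Spectral gap

**Theorem 1.** *Assume (A1)–(A4). Then $\rho_n\to\rho$ in probability. Moreover, with probability tending to one,*
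$$\sup_l\|P^k(l,\cdot)-\pi\|_{TV}\le e^{Cn}\rho_n^{\,k-1}\qquad\text{for all }k\ge1 .$$

The proof is in Appendix B. It follows that every functional in $L^2(\pi)$ has integrated autocorrelation time at most $(1+\rho)/(1-\rho)+o(1)$. It also follows that the chain mixes in $O(n)$ iterations from every initial function.

Step 2 amounts to sampling a strongly log-concave density whose dimension and condition number, after whitening, are $O(N(\mathcal Z)+G(\mathcal Z))$. This can be done in time polynomial in these quantities and in the logarithm of the inverse accuracy [21]. So, for data outside an event of vanishing probability, the posterior can be sampled to accuracy $\epsilon$ in an expected number of arithmetic operations polynomial in $n$ and $\log(1/\epsilon)$.

### 3.3 Cutoff from a cold start

From a smooth initial function the chain is much faster. Let $\Psi_t(\beta)$ be the minimiser over $\beta'\in\mathbb R^{d+1}$ of
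$$-\int\big[p_*(t,x)\log\sigma(x\cdot\beta')+\sigma(-x\cdot\beta)\log\sigma(-x\cdot\beta')\big]\,m_t(dx).\tag{1}$$
This is the EM update with infinitely many data. We call $l_0\in C^r$ *admissible* if $\Psi_t^k(l_0(t))\to l^*(t)$ for every $t$. Admissibility does not require $l_0$ to be near the truth.

**Proposition 1.** *If $d=0$, or more generally if $Q$ is supported on $d+1$ points, then every $l_0\in C^r$ is admissible. Under (A4), every $l_0\in C^r$ with $\sigma(l_0)\ge p_*^2$ is admissible. In particular, every sufficiently large constant is.*

The first case includes a trial with $d+1$ treatment arms.

**Theorem 2.** *Assume (A1)–(A3). Let $l_0$ be admissible, and put*
$$k_n=\frac{\log n}{2\log(1/\rho)} .$$

*(a) If $k-k_n\to\infty$, then $\|P^k(l_0,\cdot)-\pi\|_{TV}\to0$ in probability.*

*(b) Let $t^*$ be a point at which $\rho$ is attained. There is a Lebesgue null set $\mathcal N\subset\mathbb R^{d+1}$ with the following property. If $l_0(t^*)\notin\mathcal N$ and $k\le(1-\epsilon)k_n$ for a fixed $\epsilon>0$, then $\|P^k(l_0,\cdot)-\pi\|_{TV}\to1$ in probability. When $d=0$ one can take $\mathcal N=\{l^*(t^*)\}$.*

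Both results are proved in Appendix C. The location of the cutoff does not depend on the kernel or on its smoothness.

### 3.4 Learning the baseline

Both [1] and [2] also sample the scale of the baseline. Take $d=0$, replace $\lambda_0$ by $\Omega\lambda_0$, and give $\Omega$ an independent $\mathrm{Gamma}(a_0,b_0)$ prior. Step 1 now uses the intensity $\Omega q_l\nu_n$. Step 2 also draws
$$\Omega\sim\mathrm{Gamma}\big(a_0+N(\mathcal Z)+G(\mathcal Z),\ b_0+\nu_n(\mathcal Z)\big).$$
For $\omega>\max p_*$, put $l^\omega=\sigma^{-1}(p_*/\omega)$. Every pair $(\omega,l^\omega)$ gives exactly the true hazard.

**Theorem 3.** *Assume (A1)–(A3) and $d=0$. Fix $\omega>\max p_*$. Let $\zeta_n\to0$ satisfy $n\zeta_n^2\ge\log n$ and $\Pi(\|l-l^\omega\|_\infty\le\zeta_n)\ge e^{-n\zeta_n^2}$. If the chain starts at $(\omega,l^\omega)$ and $k=o(\zeta_n^{-2})$, then $\Omega_k\to\omega$ in probability.*

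The proof is in Appendix D. Chains started at two different values of $\omega$ are therefore still asymptotically singular at time $k$. At least one of them is at distance $1/2-o(1)$ or more from the posterior.

For a Matérn kernel and $l^*\in H$, we have $l^\omega\in H$, since $H$ is a Sobolev space of order above $D/2$. The small ball estimate of [22] then allows
$$\zeta_n^{-2}\asymp n^{2\alpha/(2\alpha+D)} .$$
This is the inverse square of the usual contraction rate, so the lower bound grows as the statistical rate improves. For a squared exponential kernel, Lemma 1 below shows that $\zeta_n^{-2}$ can be taken larger than every power of $\log n$.

## 4 Discussion

With a fixed baseline, the thinning sampler has a relaxation time that stays bounded and a burn-in that grows logarithmically. A looser baseline lowers $\rho$, at the price of more rejected points per iteration. Sampling an unidentified scale changes the order of the mixing time. This is one mechanism for the sensitivity to initial parameters reported in [1].

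Our analysis assumes a well-specified model, a bounded follow-up period, right censoring, fixed kernel hyperparameters and an exact second step. We do not prove an upper bound matching Theorem 3, and we do not know whether admissibility is automatic for continuous covariates.

## References

[1] T. Fernández, N. Rivera, Y. W. Teh. Gaussian processes for survival analysis. NIPS, 2016.

[2] R. Adams, I. Murray, D. MacKay. Tractable nonparametric Bayesian inference in Poisson processes with Gaussian process intensities. ICML, 2009.

[3] V. Rao, Y. W. Teh. Gaussian process modulated renewal processes. NIPS, 2011.

[4] R. Alie, D. Stephens, A. Schmidt. Bayesian analysis of sigmoidal Gaussian Cox processes via data augmentation. arXiv:2203.06743.

[5] T. Fernández, Y. W. Teh. Posterior consistency for a non-parametric survival model under a Gaussian process prior. arXiv:1611.02335.

[6] A. Kirichenko, H. van Zanten. Optimality of Poisson processes intensity learning with Gaussian processes. JMLR, 2015.

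[7] V. Rao, L. Lin, D. Dunson. Data augmentation for models based on rejection sampling. Biometrika, 2016.

[8] A. Dempster, N. Laird, D. Rubin. Maximum likelihood from incomplete data via the EM algorithm. JRSS B, 1977.

[9] J. Liu, W. Wong, A. Kong. Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. Biometrika, 1994.

[10] S. Sahu, G. Roberts. On convergence of the EM algorithm and the Gibbs sampler. Stat. Comput., 1999.

[11] K. Kamatani. Local consistency of Markov chain Monte Carlo methods. Ann. Inst. Statist. Math., 2014.

[12] F. Ascolani, G. Zanella. Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. Ann. Statist., 2024.

[13] H. Lee, K. Zhang. Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. arXiv:2412.07999.

[14] F. Ascolani, G. Zanella. Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. arXiv:2505.14343.

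[15] M. Hairer, A. Stuart, S. Vollmer. Spectral gaps for a Metropolis–Hastings algorithm in infinite dimensions. Ann. Appl. Probab., 2014.

[16] R. Nickl, S. Wang. On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms. J. Eur. Math. Soc., 2024.

[17] A. Bandeira, A. Maillard, R. Nickl, S. Wang. On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. Phil. Trans. R. Soc. A, 2023.

[18] Q. Qin, J. Hobert, K. Khare. Estimating the spectral gap of a trace-class Markov operator. Electron. J. Stat., 2019.

[19] S. Balakrishnan, M. Wainwright, B. Yu. Statistical guarantees for the EM algorithm. Ann. Statist., 2017.

[20] T. Lyons, W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. Astérisque, 1988.

[21] R. Dwivedi, Y. Chen, M. Wainwright, B. Yu. Log-concave sampling: Metropolis–Hastings algorithms are fast. JMLR, 2019.

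[22] A. van der Vaart, H. van Zanten. Information rates of nonparametric Gaussian process methods. JMLR, 2011.

[23] E. Giné, R. Nickl. *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge, 2016.

[24] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[25] J. Kuelbs, W. Li. Metric entropy and the small ball problem for Gaussian measures. J. Funct. Anal., 1993.

[26] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[27] A. Barron. Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. Bayesian Statistics 6, 1999.

## A Preliminaries

The constants $C,c>0$ do not depend on $n$. A sequence is *negligible* if it is $O((\log n)^{-j})$ for every $j$. Define
$$a(g,h)=\int p_*q_*\,gh\,d\nu,\qquad b(g,h)=\int p_*^2q_*\,gh\,d\nu,$$
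$$\|g\|^2=b(g,g),\qquad \|h\|_n^2=a(h,h)+\|h\|_H^2/n .$$
The norm $\|\cdot\|$ is equivalent to that of $L^2([0,1]^D;\mathbb R^{d+1})$. We have $\|h\|^2\le\rho\|h\|_n^2$. For all data, $\int g^2d\nu_n\le Cn\|g\|^2$.

We use the following standard facts; see [23] for background. Here $\mathbb B(f,\epsilon)$ is the closed ball for $\|\cdot\|_\infty$, and $H_1$ is the unit ball of $H$.

- The measure $\Pi$ is log-concave, and $\Pi(\|l\|_{C^D}>s)\le Ce^{-cs^2}$.
- For all $f$, $\Pi(\mathbb B(f,\epsilon))\le\Pi(\mathbb B(0,\epsilon))$ (Anderson). For $h\in H$, $\Pi(\mathbb B(h,\epsilon))\ge e^{-\|h\|_H^2/2}\Pi(\mathbb B(0,\epsilon))$ (Cameron–Martin).
- If $\Pi(E)\ge e^{-s^2/2}$, then $\Pi((E+jH_1)^c)\le e^{-(j-s)_+^2/2}$ (Borell).
- The $C^D$ ball of radius $M\ge1$ can be split into at most $e^{CM/\epsilon}$ cells of uniform diameter at most $\epsilon\le1$.

In the last partition, the cells of mass below $e^{-2CM/\epsilon}$ have total mass at most $e^{-CM/\epsilon}$. The Borel–Cantelli lemma along $\epsilon=1/j$ gives (A3) for almost every $l^*$. The second fact then gives it for $l^*\in H$.

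We also use the interpolation inequality $\|g\|_\infty^3\le C\|g\|_{C^D}\|g\|^2$. Applied to $g/\max(1,\|g\|_\infty)$, it yields
$$\min(\|g\|_\infty,1)^3\le C\|g\|_{C^D}\int\min(g^2,1)\,d\nu.\tag{2}$$

**Lemma 1.** *Let $d_n=Cn^{D/(2\alpha+D)}$ for Matérn kernels and $d_n=C(\log n)^{2D}$ for squared exponential kernels, so that $d_n\le Cn^{1/3}$. Then $\|h\|_\infty^2\le d_n\|h\|_n^2$ for $h\in H$. For a family $\mathcal F$ bounded in $C^r$, put*
$$\epsilon_n=n^{-3/16}+\sup_{f\in\mathcal F}\inf_{h\in H}\big(\|f-h\|_\infty+\|h\|_H/\sqrt n\big).$$
*Then $\sqrt{d_n}\,\epsilon_n$ is negligible. For Matérn kernels it is $O(n^{-c})$.*

*Proof.* For Matérn kernels, $H$ is the Sobolev space of order $s=\alpha+D/2$, and $\|h\|_\infty\le C\|h\|^{1-D/2s}\|h\|_H^{D/2s}$.

For squared exponential kernels, $h$ has an entire extension, bounded by $C\|h\|_H$ on a complex neighbourhood of the cube. So $h$ is within $C\|h\|_H/n$ of a polynomial of degree $m\le C\log n$ in each variable. The supremum of such a polynomial is at most $(m+1)^D$ times its $L^2$ norm. This proves the first claim.

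For the second, extend $f\in C^j$ to a compactly supported function and cut off its Fourier transform smoothly at frequency $w$. The uniform error is at most $Cw^{-j}$. In the Matérn case take $j=D$. The $H$-norm is at most $Cw^{s-D}$, and $w=n^{1/2s}$ bounds the infimum by $C/d_n$. In the other case the $H$-norm is at most $Ce^{Cw^2}$. Take $w=c\sqrt{\log n}$ and $j$ arbitrary. ∎

**Lemma 2.** *Let $u,v$ be bounded deterministic functions with $e^u\le C$. Suppose that $p_*(e^u-1)+v\le\psi_+-\psi_-$, where $0\le\psi_\pm\le C$. Then*
$$\mathbf E\exp\Big(\int u\,dN+\int v\,d\nu_n\Big)\le\exp\Big(Cn\int\psi_+d\nu-cn\int\psi_-d\nu\Big).$$

*Proof.* For the Cox process this follows from Campbell's formula. In the survival model, $\exp(\int u\,dN-\int p_*(e^u-1)d\nu_n)$ is the likelihood ratio of the hazard $\lambda_0p_*e^u$. So the expectation is at most $\big(\mathbf E^u\exp\int(\psi_+-\psi_-)d\nu_1\big)^n$, where $\mathbf E^u$ refers to that hazard. The hazard is bounded, so $c\nu\le\mathbf E^u\nu_1\le C\nu$. Now use $e^{s-s'}\le1+Cs-cs'$ for bounded $s,s'\ge0$. ∎

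For a signed measure $\mu$ on $\mathcal Z$, put
$$[\mu]_1=\frac1n\sup\int h\,d\mu,\qquad[\mu]_2=\frac1n\sup\int hh'\,d\mu,$$
where the suprema are over $\|h\|_n,\|h'\|_n\le1$. Point evaluations have dual norm at most $\sqrt{d_n}$. Add variances in the dual space, and in the space of Hilbert–Schmidt operators. This gives
$$\mathbf E[\mu]_1^2\le Cd_ns/n^2,\qquad\mathbf E[\mu]_2^2\le Cd_n^2s/n^2\tag{3}$$
when $\mu=v(G-\mathbf EG)$, with $v$ bounded and deterministic and $G$ a Poisson process of total mean $s$. The same bounds hold with $s=n$ for $v(N-np_*\nu)$ and $v(\nu_n-n\nu)$.

With probability tending to one, for $v\in\{1,p_*,p_*^2,p_*^3\}$, all continuous $g$ and all $h\in H$,
$$N(\mathcal Z)\le Cn,\qquad[v(N-np_*\nu)]_2\le n^{-1/8},\qquad\Big|\int vgh\,d(\nu_n-n\nu)\Big|\le n^{7/8}\|g\|\|h\|_n.\tag{4}$$
The second bound follows from (3). For the third, write the integral as $\int g^\top Mh\,dt$, where the random matrix function $M$ satisfies $\mathbf E\int|M|^2dt\le Cn$, and use $\|h\|_\infty\le\sqrt{d_n}\|h\|_n$.

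**Lemma 3.** *The posterior probability that $\|l-l^*\|\le Cn^{-3/16}$ and $\|l-l^*\|_\infty\le Cn^{-1/24}$ tends to one in probability.*

*Proof.* Let $L(l)=e^{\Phi(l^*)-\Phi(l)}$ and $g=l-l^*$. On (4), $\log L$ is $Cn$-Lipschitz for $\|\cdot\|_\infty$. By (A3) with $\epsilon=n^{-1/2}$, we get $\int L\,d\Pi\ge e^{-C\sqrt n}$. Since $\mathbf EL(l)=1$, the set $\{\|g\|_{C^D}>Mn^{1/4}\}$ has vanishing posterior mass if $M$ is large.

In its complement, consider the functions with $\int\min(g^2,1)d\nu>M'n^{-3/8}$. They have an internal $n^{-3/8}$-net of size at most $e^{CMn^{5/8}}$. Apply Lemma 2 with $u=\frac12\log(p_l/p_*)$ and $v=\frac12(p_*-p_l)$, for which
$$p_*(e^u-1)+v=-\tfrac12(\sqrt{p_l}-\sqrt{p_*})^2\le-c\min(g^2,1).$$
It gives $\mathbf E\sqrt L\le e^{-cM'n^{5/8}}$ at each point of the net. For large $M'$, a union bound and the Lipschitz property show that $L\le e^{-n^{5/8}}$ on all these functions, with probability tending to one. The remaining functions satisfy both bounds, by (2). ∎

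For a linear functional $R$ on $H$, write $\|R\|_*=\sup_{\|h\|_n\le1}R(h)$.

**Lemma 4.** *Let $\mu\propto\mathbf 1_Ve^{-\Theta}\Pi$, with $V$ convex. Suppose that $\|h\|_H^2+\partial_h^2\Theta(l)\ge\kappa n\|h\|_n^2$ for all $l\in V$ and $h\in H$.*

*(i) We have $\mathrm{Var}_\mu F\le(\kappa n)^{-1}\mathbf E_\mu\|\partial F\|_*^2$. If $|F(l+h)-F(l)|\le\Lambda\|h\|_n$ for all $l$ and $h$, then $\mu(|F-\mathbf E_\mu F|>s)\le2e^{-\kappa ns^2/2\Lambda^2}$.*

*(ii) Let $V$ be the whole space, $\tilde\mu\propto e^{-\tilde\Theta}\Pi$ and $u\in H$. Suppose that $\Theta$ and $\tilde\Theta$ are $C^2$ functions of finitely many evaluations. Then $l\sim\mu$ and $w\sim\tilde\mu$ can be coupled so that $l-w\in H$ and*
$$\mathbf E\|l-w-u\|_n^2\le(\kappa n)^{-2}\mathbf E\|R\|_*^2,\qquad R(h)=\langle u,h\rangle_H+\partial_h\Theta(w+u)-\partial_h\tilde\Theta(w).$$

*Proof.* A $\kappa'$-strongly log-concave measure on a Euclidean space satisfies the Poincaré inequality and Gaussian concentration with constant $1/\kappa'$. It also satisfies $W_2^2\le I/\kappa'^2$, where $I$ is the relative Fisher information [24].

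For (i), expand $l$ in an orthonormal basis of $H$. Apply these facts conditionally on all but the first $j$ coefficients, and let $j\to\infty$. The conditional means converge to $\mathbf E_\mu F$, because the tail $\sigma$-field is trivial under $\mu\ll\Pi$.

For (ii), let $E\subset H$ be spanned by $u$ and the representers of the evaluations. Under both measures, the component orthogonal to $E$ is independent of the rest and has its prior law. Take it to be the same for $l$ and $w$. On $E$, the Fisher information of the law of $w+u$ relative to $\mu$ is at most $\mathbf E\|R\|_*^2$. ∎

## B Proof of Theorem 1

Let $\varpi$ be the posterior law of $G$. Define $\mathcal T:L^2(\varpi)\to L^2(\pi)$ by $\mathcal Tf(l)=\mathbf E[f(G)\mid l]$. Then $P=\mathcal T\mathcal T^*$, so $\rho_n$ is the squared norm of $\mathcal T$ on functions of mean zero.

**Upper bound.** Fix a small $\delta>0$ and let $U=\mathbb B(l^*,\delta)$. The kernel of $\mathcal T$ with respect to $\pi\otimes\varpi$ is $(d\pi_G/d\pi)(l)$. Hence the squared Hilbert–Schmidt norm of $\mathbf 1_E\mathcal T$ is
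$$\tau(E)=\int_E\mathbf E\big[e^{-\Phi_G(l)}/Z_G\,\big|\,l\big]\,\Pi(dl).\tag{5}$$
Lemma 5 below shows that $\tau:=\tau(U^c)\to0$ in probability.

Let $f$ be bounded, with mean zero and variance one, and let $F=\mathcal Tf$. Then $\int_{U^c}F^2d\pi\le\tau$. Since $\mathcal T1=1$, also $\pi(U^c)\le\tau$. Therefore $|\int_UF\,d\pi|=|\int_{U^c}F\,d\pi|\le\tau$.

For $l\in U$ and large $n$, (4) gives
$$\partial_h^2\Phi(l)=\int p_lq_lh^2dN+\int p_lq_l(1-2p_l)h^2d\nu_n\ \ge\ n\big(a(h,h)-b(h,h)-C\delta\|h\|_n^2\big).$$
So Lemma 4 applies to $\pi(\cdot\mid U)$ with $\kappa=1-\rho-C\delta$.

The score of the law of $G$ in direction $h$ is $-\int p_lh\,d(G-q_l\nu_n)$. By Cauchy–Schwarz and (4), for $l\in U$,
$$(\partial_hF)^2\le\mathrm{Var}(f\mid l)\int p_l^2q_lh^2d\nu_n\le\mathrm{Var}(f\mid l)\,n(\rho+C\delta)\|h\|_n^2 .$$
Put $s=\int F^2d\pi$, so that $\int\mathrm{Var}(f\mid l)\,d\pi=1-s$. Combining these estimates,
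$$s\le\frac{\rho+C\delta}{1-\rho-C\delta}(1-s)+\tau+\frac{\tau^2}{1-\tau}.$$
Thus $\rho_n\le\rho+C\delta+o(1)$, and $\delta$ is arbitrary.

**Lower bound.** Fix $h\in H\setminus\{0\}$. Put $a=a(h,h)$, $b=b(h,h)$ and $f(G)=\int p_*h\,dG$. Then $F=\mathcal Tf=\int p_*hq_l\,d\nu_n$. By Lemma 3 and (4), up to errors $o(n)$,
$$\mathbf E_\pi\mathrm{Var}(f\mid l)=nb,\qquad\mathbf E_\pi\partial_hF=-nb,\qquad\mathbf E_\pi\partial_h^2\Phi=n(a-b).$$
Gaussian integration by parts and Cauchy–Schwarz give
$$\mathrm{Var}_\pi F\ge\frac{(\mathbf E_\pi\partial_hF)^2}{\|h\|_H^2+\mathbf E_\pi\partial_h^2\Phi}=\frac{nb^2}{a-b}+o(n).$$
Hence $\rho_n\ge\mathrm{Var}\,F/\mathrm{Var}\,f\ge b/a-o(1)$. Since $H$ is dense in $L^2$, the supremum of $b/a$ is $\rho$.

**Arbitrary starts.** Relative to a Poisson process with intensity $\nu_n$, the law of $G$ given $l$ has density $e^{\int p_ld\nu_n}\prod_{z\in G}q_l(z)\le e^{Cn}$. The density of $\varpi$ is at least $\pi(U)c^{G(\mathcal Z)}$. So the $\chi^2$ divergence of the first law from $\varpi$ is at most $e^{Cn}$. By data processing, the same holds for $P(l,\cdot)$ and $\pi$. Each further step contracts the $L^2(\pi)$ distance by the factor $\rho_n$. ∎

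**Lemma 5.** *For every fixed $\delta\in(0,1)$, $\mathbf E\,\tau(U^c)\to0$.*

*Proof.* Let $\theta=c_0/(2\log n)$, where $c_0$ is a small constant, and let $\epsilon\le1$. Fix $l$ and write $p=p_l$, $q=q_l$, $g=l-l^*$ and $s=\theta g$.

For $w\in\mathbb B(l-s,\epsilon)$ we have $p/p_w\le p+qe^{\epsilon+s}$ and $q/q_w\le q+pe^{\epsilon-s}$. Restrict the integral defining $Z_G$ to this ball and apply Campbell's formula. The integrand of (5) is then at most
$$\frac{\exp(\int u\,dN+\int v\,d\nu_n)}{\Pi(\mathbb B(l-s,\epsilon))},\qquad e^u=p+qe^{\epsilon+s}\le C,\qquad v=pq(e^{\epsilon-s}-1).$$
A direct computation gives
$$p_*(e^u-1)+v=qe^\epsilon(e^s-1)(p_*-pe^{-s})+q(e^\epsilon-1)(p_*+p).$$

Put $\chi(g)=\min(\theta|g|,1)\min(|g|,1)$. There are three cases.

- If $g<0$, then $p\le p_*e^{-q_*|g|}$. Hence $p_*-pe^{-s}\ge c\min(|g|,1)$.
- If $0\le g\le c_0/\theta$, then $p-p_*\ge c_1\min(g,1)$ and $p_*(e^s-1)\le2\theta g$. Choosing $c_0\le c_1/4$ gives $p-p_*e^s\ge\frac{c_1}2\min(g,1)$.
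- If $g>c_0/\theta=2\log n$, then $q\le qe^s\le C/n$.

In all three cases,
$$p_*(e^u-1)+v\le-cq\chi(g)+4\epsilon q+C/n .$$
By Lemma 2 and Lemma 6 below, every deterministic Borel set $E$ satisfies
$$\mathbf E\,\tau(E)\le\Pi(E)^{\theta/2}\exp\Big(\frac C{\epsilon\sqrt\theta}+n\sup_{l\in E}\int q\,\big(C\epsilon-c\chi(g)\big)\,d\nu\Big).\tag{6}$$

We split $U^c$ into four parts and choose $\epsilon$ separately on each. Write $M=\|g\|_{C^D}$. From now on constants may depend on $\delta$.

*Part 1: $M>n^{0.3}$.* Take $\epsilon=n^{-1/2}$. Then (6) is at most $\exp(C\sqrt{n\log n}-c\theta n^{0.6})\to0$.

For the other functions, consider the axis-parallel cubes $K\subset[0,1]^D$ of side $1/\lceil n^{0.35/D}\rceil$. On $K\times\mathcal X$, Taylor's theorem puts $g$ within $Cn^{-0.05}$ of a polynomial of degree at most $D$.

*Part 2: some cube has $\sup_{K\times\mathcal X}|g|=\delta$.* By the equivalence of norms on polynomials, $\int_{K\times\mathcal X}g^2d\nu\ge cn^{-0.35}$. Hence $n\int q\chi(g)\,d\nu\ge c\theta n^{0.65}$. Again take $\epsilon=n^{-1/2}$, and (6) tends to zero.

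In the remaining case every cube has $\sup_{K\times\mathcal X}|g|>\delta$, because this supremum is continuous in the position of $K$. We claim that
$$\int q\chi(g)\,d\nu\ge c\theta\int q\,d\nu.\tag{7}$$

Let $\hat g$ be the approximating polynomial on $K\times\mathcal X$, and choose a point at which $|\hat g|>\delta/2$. On a ray from this point, each component interval of $\{|\hat g|\le\delta/2\}$ begins with $|\hat g|=\delta/2$. By Markov's inequality for polynomials, $|\hat g|\ge\delta/4$ on the initial fraction $1/(4D^2)$ of the interval. Polar coordinates give
$$\mathrm{vol}\{|\hat g|\le\delta/2\}\le C\,\mathrm{vol}\{\delta/4\le|\hat g|\le\delta/2\}.$$
Sum over a tiling by cubes and use (A4). We obtain $\nu(|g|\le\delta/8)\le C\nu(\delta/8<|g|\le\delta)$. Now $q\asymp1$ where $|g|\le\delta$, and $\chi(g)\ge c\theta$ where $|g|>\delta/8$. This proves (7).

*Part 3: (7) holds and $\inf g\le\frac12\log n$.* Let $\epsilon$ be a small multiple of $\theta$. The exponent in (6) is then at most $C(\log n)^{3/2}-c\theta\inf_En\int q\,d\nu$. Since $g$ is $CM$-Lipschitz,
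$$n\int q\,d\nu\ge c\sqrt n\,(1+M)^{-(D+d)}.$$
This is at least $cn^{1/4}$ when $M\le n^{1/(4D+4d)}$. The functions with larger $M$ have prior mass at most $e^{-n^c}$. On both subsets, (6) tends to zero.

*Part 4: $\inf g>\frac12\log n$.* Here $\chi(g)\ge c$. If $\epsilon$ is a small constant, the integral in (6) is negative. The prior mass is at most $e^{-c\log^2n}$. So (6) is at most $\exp(C\sqrt{\log n}-c\log n)\to0$. ∎

**Lemma 6.** *For $0<\epsilon\le1$, $0<\theta\le1/2$ and every Borel set $E$,*
$$\int_E\frac{\Pi(dl)}{\Pi(\mathbb B((1-\theta)l+\theta l^*,\epsilon))}\le\Pi(E)^{\theta/2}\,e^{C/(\epsilon\sqrt\theta)} .$$

*Proof.* By log-concavity and (A3), the denominator is at least $e^{-C/\epsilon}\,\Pi(\mathbb B(l,\epsilon))^{1-\theta}$.

Let $E_j=jH_1+\mathbb B(0,\epsilon/4)$ for $j\ge1$, let $E_0=\emptyset$, and put $S_j=E_j\setminus E_{j-1}$. By Borell's inequality, the sets $S_j$ exhaust the prior mass and $\Pi(S_j)\le e^{C/\epsilon-j^2/4}$.

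Next we use the packing argument of [25]. A ball of radius $\eta\le1$ centred in $\lambda H_1$ has mass at least $e^{-\lambda^2/2-C/\eta}$. So a subset of $\lambda H_1$ with mutual distances above $2\eta$ has at most $e^{\lambda^2/2+C/\eta}$ points. Take $\lambda=(j/\epsilon)^{1/3}$ and $\eta=\lambda\epsilon/(8j)$, and rescale. It follows that $S_j$ can be split into at most $e^{C(j/\epsilon)^{2/3}}$ cells of diameter at most $\epsilon$.

If $l$ lies in a cell, then $\mathbb B(l,\epsilon)$ contains that cell. So each cell contributes at most $\Pi(E\cap S_j)^\theta\le\Pi(E)^{\theta/2}\Pi(S_j)^{\theta/2}$ to $\int_E\Pi(\mathbb B(l,\epsilon))^{\theta-1}\Pi(dl)$. The integral in the statement is therefore at most
$$\Pi(E)^{\theta/2}e^{C/\epsilon}\sum_j\exp\big(C(j/\epsilon)^{2/3}-\theta j^2/8\big).$$
Young's inequality gives $C(j/\epsilon)^{2/3}\le\theta j^2/16+C'/(\epsilon\sqrt\theta)$, which finishes the proof. ∎

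## C Proofs of Proposition 1 and Theorem 2

### C.1 The population recursion

Fix $t$, and write $p_\beta=\sigma(x\cdot\beta)$ and $q_\beta=1-p_\beta$. The objective (1) is strictly convex and coercive. Its minimiser $\beta'$ is characterised by
$$\int x\,(q_\beta p_{\beta'}-p_*q_{\beta'})\,dm_t=0.\tag{8}$$
By the implicit function theorem, $\Psi$ and its derivatives in $\beta$ are $C^r$ in $(t,\beta)$, and $\Psi_t$ is a local diffeomorphism. It fixes $l^*(t)$, where its derivative is $J(t)$. This matrix is self-adjoint for the inner product given by $A(t)$, and its norm is at most $\rho$.

*Proof of Proposition 1.* If $Q$ is supported on $d+1$ points, then (8) holds pointwise in $x$. It reads
$$e^{x\cdot\beta'}-e^{l^*}=p_*\,(e^{x\cdot\beta}-e^{l^*}),$$
so the iterates converge.

Now assume (A4), and let $\mathcal L(\beta)=\int(p_\beta-p_*\log p_\beta)\,dm_t$. Since $p_{\beta'}-p_\beta\le q_\beta\log(q_\beta/q_{\beta'})$, each iteration strictly decreases $\mathcal L$, except at a fixed point. A fixed point satisfies $\int xq_\beta(p_\beta-p_*)dm_t=0$. Taking the inner product with $\beta-l^*(t)$ shows that $\beta=l^*(t)$.

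It remains to show that the orbit is bounded. Hyperplanes are $Q$-null, so Fatou's lemma gives $\liminf_{|\beta|\to\infty}\mathcal L(\beta)\ge m_t(\mathcal X)$. If $p_*^2\le p<1$, then $p-p_*\log p\le p+\sqrt p\log(1/p)<1$. Hence $\mathcal L(l_0(t))<m_t(\mathcal X)$, and the orbit stays in a bounded sublevel set. ∎

Fix an admissible $l_0$. Put $f_k(t)=\Psi_t^k(l_0(t))$ and $v_k=f_k-l^*$.

**Lemma 7.** *We have $\|v_k\|_\infty\le C\rho^k$, and $(f_k)$ is bounded in $C^r$. There is a null set $\mathcal N$, as in Theorem 2, such that $l_0(t^*)\notin\mathcal N$ implies $\|v_k\|^{1/k}\to\rho$.*

*Proof.* In the norm given by $A(t)$, we have $|v_{k+1}|\le(\rho+C|v_k|)|v_k|$ once $v_k$ is small. By continuity and compactness, all orbits enter this region within a bounded time. The first claim follows.

A derivative of $f_{k+1}$ in $t$ equals $\partial_\beta\Psi_t(f_k)$ times the same derivative of $f_k$, plus terms involving only lower derivatives. For large $k$ this matrix has norm at most $(1+\rho)/2$. Induction on the order gives the second claim.

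For the third, use the inner product given by $A(t^*)$. Write $v=v'+v''$, with $v'$ in the eigenspace of $J(t^*)$ for $\rho$ and $v''$ orthogonal to it. On the orthogonal complement, $J(t^*)$ has norm $\rho''<\rho$. In a neighbourhood of $(t^*,l^*(t^*))$ of radius $\gamma$,
$$\Psi_t(\beta)-\Psi_t(\tilde\beta)=J(t^*)(\beta-\tilde\beta)+O(\gamma|\beta-\tilde\beta|).$$
For small $\gamma$, a difference in the open cone $\mathcal C=\{|v''|<|v'|\}$ therefore stays in $\mathcal C$. At each step $|v'|$ is multiplied by at least $\rho-C\gamma$.

Consider an orbit of $\Psi_{t^*}$ in this neighbourhood whose displacement from $l^*(t^*)$ never enters $\mathcal C$. It converges at rate at most $\rho''+C\gamma$. So two such orbits cannot start with a difference in $\mathcal C$. Their starting points meet each line parallel to a fixed top eigenvector at most once, and hence form a null set. Let $\mathcal N$ be the union of the preimages of this set under the iterates of $\Psi_{t^*}$. It is null, and it equals $\{l^*(t^*)\}$ when $d=0$.

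If $l_0(t^*)\notin\mathcal N$, then $v_k(t)$ eventually lies in $\mathcal C$ for all $t$ near $t^*$. Hence $\liminf_k|v_k(t)|^{1/k}\ge\rho-C|t-t^*|$. Fatou's lemma concludes the proof. ∎

### C.2 Set-up

Apply Lemma 1 to the family formed by $l^*$, the $f_k$ and the $Jv_k$. Put $\eta_n=\sqrt{d_n}\,\epsilon_n+n^{-1/24}$, which is negligible.

We fix a sequence of data sets satisfying (4) and the conclusion of Lemma 3. We also require
$$[q_{f'}(N-np_*\nu)]_1+[p_{f'}q_f(\nu_n-n\nu)]_1\le n^{-1/4}\tag{9}$$
for $(f,f')=(l^*,l^*)$, and for $(f,f')=(f_k,f_{k+1})$ with $k\le\log^2n$. By (3), this holds with probability tending to one. From now on, probabilities refer to the algorithm.

For continuous $g$, define $J_ng\in H$ by
$$a(J_ng,h)+\langle J_ng,h\rangle_H/n=b(g,h)\qquad\text{for all }h\in H.\tag{10}$$
The operator $J_n$ is self-adjoint for $b$. Taking $h=J_ng$ gives $\|J_ng\|_n\le\|g\|$ and $\|J_ng\|\le\rho\|g\|$.

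Let $\hat f\in H$ approximate $Jv_k$ as in Lemma 1. Since $b(v_k,h)=a(Jv_k,h)$, equation (10) gives $\|J_nv_k-\hat f\|_n\le C\epsilon_n$. Hence
$$\|J_nv_k\|_\infty\le C(\rho^k+\eta_n).\tag{11}$$

Let $R_0=\sup_k\|f_k\|_\infty+4$ and $\varphi(u)=\log(1+e^u)$. Let $\bar\varphi$ be the $C^2$ function that equals $\varphi$ on $[-R_0,R_0]$ and has constant second derivative outside. Put $\bar\sigma=\bar\varphi'$. Define $\bar\pi_G$ and $\bar P$ by replacing $\Phi_G$ with
$$\bar\Phi_G(l)=\int\bar\varphi(l)\,d(N+G)-\int l\,dN .$$
By (4), Lemma 4 applies to $\bar\pi_G$ with a constant $\kappa>0$, for every $G$.

We write $X\preceq Y$ if $X\le WY$ for a random $W$ with $\mathbf P(W>s)\le Cs^{-c}$, uniformly in $n$ and in the current state. This relation is transitive and is preserved by sums and products. By (3) and (4), the output $G$ of step 1 always satisfies $G(\mathcal Z)\preceq n$ and $[N+G]_2\preceq1$.

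### C.3 One step of the chain

**Lemma 8.** *Let $(f,f')$ be as in (9), and let $l'\sim\bar P(f,\cdot)$. Then $\|l'-f'\|\preceq\epsilon_n$ and $\|l'-f'\|_\infty\preceq\eta_n$.*

*Proof.* Let $u\in H$ approximate $f'$ as in Lemma 1. Let $w$ be Gaussian, with law proportional to $\exp(-\frac12\int w^2dN)\,\Pi(dw)$. By (4), $\mathbf Ew(z)^2\le Cd_n/n$. Its covariance is dominated by that of the prior, so $\mathbf E\|w\|_{C^D}^2\le C$. Interpolation gives
$$\mathbf E\|w\|_\infty^2\le C(d_n/n)^{2/3}\le C\epsilon_n^2 .$$

Given $G$, apply Lemma 4(ii) to $\bar\pi_G$ and the law of $w$. The residual is
$$R(h)=\langle u,h\rangle_H+\int\big(\bar\sigma(u+w)-p_{f'}\big)h\,d(N+G)-\int wh\,dN+\int h\,(p_{f'}dG-q_{f'}dN).$$
Consider the root mean square over $w$ of the dual norm of each term. For the first three terms it is $\preceq n\epsilon_n$, by Cauchy–Schwarz.

By (8), the measure $(p_{f'}q_f-p_*q_{f'})\nu$ integrates every $h$ to zero. So the last term is the integral of $h$ against
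$$p_{f'}(G-q_f\nu_n)+p_{f'}q_f(\nu_n-n\nu)-q_{f'}(N-np_*\nu).$$
Its dual norm is $\preceq n\epsilon_n$, by (3) and (9). Thus $\|l'-u-w\|_n\preceq\epsilon_n$, and both claims follow. ∎

**Lemma 9.** *Let $l,\tilde l$ be continuous and put $g=l-\tilde l$. Then $l'\sim\bar P(l,\cdot)$ and $w\sim\bar P(\tilde l,\cdot)$ can be coupled so that*
$$\|l'-w-J_ng\|_n\preceq\Delta\|g\|+(1+\Delta)n^{-13/24},$$
*where $\Delta=n^{-1/8}+\|l-l^*\|_\infty+\|\tilde l-l^*\|_\infty+\|J_ng\|_\infty+\|w-l^*\|_\infty$.*

*Proof.* Obtain $G$ and $\tilde G$ by thinning the same Poisson process with the same uniform marks. Their symmetric difference $\Gamma$ is Poisson, with intensity at most $|g|\nu_n$ and total mean at most $Cn\|g\|$.

Given $(G,\tilde G)$, apply Lemma 4(ii) to $\bar\pi_G$ and $\bar\pi_{\tilde G}$, with $u=J_ng$. By (10), the residual is the sum of
$$\begin{aligned}
R_1(h)&=\int\big(\bar\sigma(w+u)-\bar\sigma(w)-p_*q_*u\big)h\,d(N+G),\\
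R_2(h)&=\int p_*q_*uh\,d(N+G-n\nu),\\
R_3(h)&=\int p_*(q_l-q_{\tilde l})h\,d\nu_n+nb(g,h),\\
R_4(h)&=\int p_*h\,d\big(G-\tilde G-(q_l-q_{\tilde l})\nu_n\big),\\
R_5(h)&=\int(\bar\sigma(w)-p_*)h\,d(G-\tilde G).
\end{aligned}$$
Let $m^2=\mathbf E[\|w-l^*\|_\infty^2\mid\tilde G]$. By Lemma 4(i), $m\preceq\|w-l^*\|_\infty+\sqrt{d_n/n}\preceq\Delta$. Let $r_i$ be the root mean square of $\|R_i\|_*/n$ given $(G,\tilde G)$.

Since $\bar\sigma'$ is Lipschitz, $r_1\le C(m+\|u\|_\infty)[N+G]_2\|g\|$.

For $r_2$, write
$$N+G-n\nu=(N-np_*\nu)+(G-q_l\nu_n)+(q_l-q_*)\nu_n+q_*(\nu_n-n\nu).$$
Then (3) and (4) give $r_2\preceq\Delta\|g\|$.

Since $q_l-q_{\tilde l}=-p_*q_*g+O(\Delta|g|)$, (4) gives $r_3\le C\Delta\|g\|$. By (3), $r_4\preceq\sqrt{d_n\|g\|/n}$.

Finally, $r_5\le Cm\,n^{-1}\sup_{\|h\|_n\le1}\int|h|\,d\Gamma$. For each such $h$, the mean of the integral is at most $Cn\|g\|$. Symmetrise with an independent copy $\Gamma'$ and apply the contraction principle [26, Theorem 4.12]. With independent signs $e_z$,
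$$\mathbf E\sup_h\Big(\int|h|\,d(\Gamma-\mathbf E\Gamma)\Big)^2\le4\,\mathbf E\sup_h\Big(\sum_{z\in\Gamma+\Gamma'}e_zh(z)\Big)^2\le Cd_nn\|g\| .$$
So $r_5\preceq m\big(\|g\|+\sqrt{d_n\|g\|/n}\big)$.

To conclude, note that $\sqrt{d_n\|g\|/n}\le n^{-1/8}\|g\|+Cn^{-13/24}$. ∎

### C.4 Proof of Theorem 2

The distance to stationarity is non-increasing in $k$, so it suffices to consider $k\le\log^2n$.

When Lemmas 8 and 9 are applied at successive times $k$, the factors $W$ are all at most $L(k+1)^C$ with probability $1-O(L^{-c})$. We work on this event, let $n\to\infty$, and then let $L\to\infty$. Put
$$\kappa_k=CL(k+1)^C(\rho^k+\sqrt{\eta_n}).$$
Since $\eta_n$ is negligible, $\sum_{k\le\log^2n}\kappa_k\le C_L$.

**Step 1: the chain follows the population recursion.** Let $(l_k)$ be the $\bar P$-chain started at $l_0$, and let $e_k=l_k-f_k$. We show that, with probability tending to one,
$$\|e_k\|_\infty+\sqrt{d_n}\,\|e_k\|\le\sqrt{\eta_n}\qquad\text{for all }k\le\log^2n.\tag{12}$$

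At time $j$, apply Lemma 9 to the pair $(l_j,f_j)$, and Lemma 8 to the resulting $w$. Suppose that (12) holds up to time $k$. Then $\Delta\le C(\rho^j+\sqrt{\eta_n})$ for $j\le k$, and
$$\|e_{j+1}\|\le(\rho+\kappa_j)\|e_j\|+\epsilon_n\log^Cn,\qquad\|e_{j+1}\|_\infty\le\sqrt{d_n}(1+\kappa_j)\|e_j\|+\eta_n\log^Cn .$$
The first inequality gives $\|e_j\|\le\epsilon_n\log^Cn$ for $j\le k+1$. The second then gives $\|e_{k+1}\|_\infty\le\eta_n\log^Cn$. For large $n$ this implies (12) at time $k+1$.

The same argument applies to a $\bar P$-chain $(\tilde l_k)$ with $\tilde l_0\sim\pi$, with $l^*$ in place of $f_k$. Lemma 3 supplies the initial bounds.

**Step 2: $\bar P$ can be replaced by $P$.** Call $G$ good if $G(\mathcal Z)\le Cn$ and the mean of $\|l\|_\infty$ under $\bar\pi_G$ is at most $R_0-2$. By (12), both chains stay in $\mathbb B(0,R_0-3)$. By the concentration in Lemma 4(i), all their sets $G$ are therefore good with probability tending to one.

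For good $G$, Lemma 4(i) gives $\bar\pi_G(\|l\|_\infty>R_0-1)\le2e^{-cn/d_n}$. Let $F(s)=\pi_G(\|l\|_\infty\le s)$. The measures $\pi_G$ and $\bar\pi_G$ are proportional on $\mathbb B(0,R_0)$, so
$$\log F(R_0)-\log F(R_0-1)\le Ce^{-cn/d_n}.$$
Since $\pi_G$ is log-concave, $\log F$ is concave. Hence $\log F(n)-\log F(R_0)\le Cne^{-cn/d_n}$. Also $d\pi_G/d\Pi\le1/Z_G\le e^{Cn}$, so $F(n)\ge1-e^{-n}$.

It follows that $\|\pi_G-\bar\pi_G\|_{TV}\le1/n$. So the law of $l_k$ is within $o(1)$ of $P^k(l_0,\cdot)$, and the law of $\tilde l_k$ is within $o(1)$ of $\pi$.

**Step 3: proof of (a).** Couple the two chains by Lemma 9, and put $g_k=l_k-\tilde l_k$. By (12),
$$\sqrt{d_n}\,\|g_k-v_k\|\le2\sqrt{\eta_n}.\tag{13}$$
With (11), this gives $\|J_ng_k\|_\infty\le C(\rho^k+\sqrt{\eta_n})$. The same bound then holds for $\Delta$. Therefore
$$\|g_{k+1}-J_ng_k\|\le\kappa_k\|g_k\|+n^{-0.53},\tag{14}$$
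and so $\|g_k\|\le C_L(\rho^k+n^{-0.53})$.

If $k-k_n\to\infty$, then $\sqrt n\,\|g_{k-1}\|\to0$ in probability. The total variation distance between the next two Poisson processes is at most
$$\Big(\int\big(\sqrt{q_{l_{k-1}}}-\sqrt{q_{\tilde l_{k-1}}}\big)^2d\nu_n\Big)^{1/2}\le C\sqrt n\,\|g_{k-1}\| .$$
So the chains can be made equal at time $k$ with probability tending to one. This proves (a).

**Step 4: the distance does not decay faster.** For (b) we may assume that $\epsilon<1/2$ and $k=\lfloor(1-\epsilon)k_n\rfloor$. Put $s_j=\|g_{j+1}\|/\|g_j\|$ and $\kappa_j'=\kappa_j+n^{-0.03}$.

While $\|g_j\|\ge n^{-1/2}$, the right side of (14) is at most $\kappa_j'\|g_j\|$. Self-adjointness then gives
$$\|J_ng_{j+1}\|\,\|g_j\|\ge b(g_{j+1},J_ng_j)\ge\|g_{j+1}\|\big(\|g_{j+1}\|-\kappa_j'\|g_j\|\big).$$
Hence $s_{j+1}\ge s_j-\kappa_j'-\kappa_{j+1}'$, as long as $\|g_j\|$ and $\|g_{j+1}\|$ are at least $n^{-1/2}$.

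Fix a small $\gamma>0$. By Lemma 7, there are arbitrarily large $j_1$ with $\|v_{j_1+1}\|\ge(\rho-\gamma)\|v_{j_1}\|>0$. Choose one, independent of $n$, such that $\sum_{j=j_1}^k\kappa_j'\le\gamma/2$ for large $n$. By (13), $s_{j_1}\ge\rho-2\gamma$. By induction, $s_j\ge\rho-3\gamma$ for $j_1\le j<k$. Therefore, if $\gamma$ is small enough,
$$\|g_k\|\ge n^{-C\gamma}\rho^k\ge n^{-1/2+\epsilon/4}.\tag{15}$$
The same estimate keeps $\|g_j\|$ above $n^{-1/2}$ throughout the induction.

**Step 5: proof of (b).** Let $U$ be as in Appendix B, and let $\bar l$ be the mean of $\pi(\cdot\mid U)$. By Lemma 3, $\pi(U)\to1$. The curvature bound on $U$ did not use (A4), so Lemma 4(i) applies. Together with Step 2 it shows that, in probability,
$$\|\tilde l_k-\bar l\|=O\big(\sqrt{d_n/n}\big),\qquad b(u,\tilde l_k-\bar l)=O\big(\|u\|/\sqrt n\big)\tag{16}$$
for any deterministic $u$, which may depend on $n$.

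For squared exponential kernels, $d_n$ is a power of $\log n$. By (15) and (16), the statistic $\|l-\bar l\|$ separates $l_k$ from $\tilde l_k$.

For Matérn kernels, $n^{-1/24}\le\eta_n\le n^{-c}$. Let $j_2$ be the first $j$ with $\rho^j\le\eta_n^{1/4}$. Then $j_2<k$, and $\kappa_j\le n^{-c}$ for $j\ge j_2$. Put $u=J_n^{k-j_2}v_{j_2}$, which is deterministic. From (13) and (14),
$$\|g_k-u\|\le n^{-c}\rho^k+Cn^{-0.53},$$
with $c$ independent of $\gamma$. By (15) this is $o(\|g_k\|)$ if $\gamma$ is small. Thus $b(u,g_k)/\|u\|\ge\frac12n^{-1/2+\epsilon/4}$. By (16), the statistic $b(u,l-\bar l)$ separates $l_k$ from $\tilde l_k$. ∎

## D Proof of Theorem 3

Write $\vartheta=(\Omega,l)$ and $\vartheta_0=(\omega,l^\omega)$. The algorithm produces the sequence $G_0,\vartheta_1,G_1,\vartheta_2,\dots$. Let $\mu_0$ be the law of $G_0$, and let $\varpi$ be the posterior law of $G$ in the enlarged model. Put
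$$Y(G)=\Big(\frac{a_0+N(\mathcal Z)+G(\mathcal Z)}{b_0+\nu_n(\mathcal Z)}\Big)^{1/2}.$$
We may assume that $\nu_n(\mathcal Z)\ge cn$.

**The stationary chain moves slowly.** Suppose first that $G_0\sim\varpi$, and let $\bar Y(\vartheta)=\mathbf E[Y(G)\mid\vartheta]$. Then
$$Y(G_k)-Y(G_0)=\sum_{j=1}^k\big(Y(G_j)-\bar Y(\vartheta_j)\big)-\sum_{j=1}^k\big(Y(G_{j-1})-\bar Y(\vartheta_j)\big).$$
The first sum is a martingale. By reversibility, the second is a martingale in reversed time.

A Poisson variable $K$ with any mean $s$ satisfies $\mathbf P(|\sqrt K-\sqrt s|\ge x)\le2e^{-x^2}$. So all the increments are conditionally sub-Gaussian with variance parameter $C/n$. For the stationary chain this gives
$$\mathbf P\big(|Y(G_k)-Y(G_0)|>x\big)\le4e^{-cnx^2/k}.\tag{17}$$

**The start has small relative entropy.** Let $\mathcal D$ denote the observed data. Let $P_0$ be the law of $(\mathcal D,G)$ under $\vartheta_0$, and let $M$ be its law under the prior mixture. The marginal of $\mathcal D$ under $P_0$ is the true law of the data. By the chain rule,
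$$\mathbf E\,\mathrm{KL}(\mu_0\,\|\,\varpi)\le\mathrm{KL}(P_0\,\|\,M).$$

Let $V=\{|\Omega-\omega|\le\zeta_n,\ \|l-l^\omega\|_\infty\le\zeta_n\}$. It has prior mass at least $e^{-Cn\zeta_n^2}$. On $V$, the logarithms of the intensities of both accepted and rejected points are within $C\zeta_n$ of those under $\vartheta_0$. Hence $\mathrm{KL}(P_0\|P_\vartheta)\le Cn\zeta_n^2$ for $\vartheta\in V$, where $P_\vartheta$ is the law of $(\mathcal D,G)$ under $\vartheta$.

Restricting the mixture to $V$ and using convexity, as in [27], gives $\mathrm{KL}(P_0\|M)\le Cn\zeta_n^2$. So $\mathrm{KL}(\mu_0\|\varpi)=O(n\zeta_n^2)$ in probability.

**Conclusion.** The path laws started from $\mu_0$ and from $\varpi$ have relative entropy $\mathrm{KL}(\mu_0\|\varpi)$. For any two probability measures and any event $E$,
$$\mu(E)\le\frac{\mathrm{KL}(\mu\|\mu')+\log2}{\log(1/\mu'(E))}.$$
Apply this to the event in (17), with $x>0$ fixed. Its probability for the chain started at $\vartheta_0$ is $O(k\zeta_n^2)=o(1)$. The same holds with $k-1$ in place of $k$.

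The process $G_0$ has intensity $(\omega-p_*)\nu_n$, so $Y(G_0)^2\to\omega$ by the law of large numbers. Hence $Y(G_{k-1})^2\to\omega$ in probability. Given $G_{k-1}$, the variable $\Omega_k$ has mean $Y(G_{k-1})^2$ and variance at most $CY(G_{k-1})^2/n$. Therefore $\Omega_k\to\omega$ in probability. ∎
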